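# Why Adam loses robustness in wide ReLU networks: a sum-versus-product law for parity targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks trained by adaptive gradient methods can match the accuracy of networks trained by gradient descent (GD) while being much less robust. Ma, Pan and Farahmand (2023) traced this to irrelevant frequencies and derived a constant-factor gap for a three-dimensional linear model. We prove that for a nonlinear network the gap can exceed any fixed power of the dimension.

We train the hidden weights of a polynomially wide two-layer ReLU network in the lazy regime, using the population squared loss and a small learning rate. Inputs are high-dimensional Gaussians supported on a subspace. The label is a parity of $p$ frequencies with energies $\sigma_1^2,\dots,\sigma_p^2$, where $p\ge3$ is odd. At the same standard risk and at perturbation radius $\min_{l\le p}\sigma_l$, the adversarial risk of Adam, RMSProp or sign gradient descent exceeds that of GD by the factor
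$$\Theta\Big(\prod_{l\le p}\sigma_l^{-2}\Big/\sum_{l\le p}\sigma_l^{-2}\Big).$$
This holds under a condition on the subspace, which we verify for random subspaces of sublinear dimension and for explicit discrete cosine models. With $k$ relevant frequencies of equal energy, the factor is $\Theta(k^{p-1})$. We identify both trained networks near the data, including a universal adversarial direction created by the adaptive methods. The distances travelled by the weights differ only by a constant factor.

## 1 Introduction

Ma, Pan and Farahmand (2023) found on seven benchmarks that SGD, Adam and RMSProp give similar test accuracy but very different robustness. They explained this through irrelevant frequencies, meaning input directions that the training objective does not constrain. For linear regression in three dimensions, they showed that sign gradient descent (signGD) puts weight on such a direction. In their formula, this raises the adversarial risk by a factor of at most three.

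For neural networks their evidence is empirical, and they proposed the neural tangent regime as a route to a theory. We take that route and find an effect that depends on the nonlinearity. To learn an interaction between frequencies, the neurons must make large movements that almost cancel. Adaptive methods achieve this cancellation on the data, but not along the irrelevant frequencies.

### 1.1 The Robustness Difference in a Nonlinear Model

Suppose the inputs have unit expected energy, spread equally over $k$ relevant frequencies, and the label is a parity of $p$ of them. Table 1 summarizes our results in this case.

| | GD | Adam, RMSProp, signGD |
|---|---|---|
| Test accuracy | $\to1$ | $\to1$ |
| Distance moved by the weights | $\Theta(k^{p/2})$ | $\Theta(k^{p/2})$ |
| Adversarial risk at radius $k^{-1/2}$ | $\Theta(1)$ | $\Theta(k^{p-1})$ |
| Robust accuracy at radius $k^{-p/2}\ll\epsilon\ll k^{-1/2}$ | $\to1$ | $\to0$ |

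**Table 1: Networks stopped at the same standard risk,** in the setting of Sec. 4.1 under Assumption 4.1.

### 1.2 Contributions

All results concern the lazy, population-gradient setting of Sec. 4.1.

- We prove that GD recovers the parity polynomial on whole balls around typical inputs (Sec. 4.2.1).
- Under Assumption 4.1, we prove that adaptive methods learn the same function on the data, plus an explicit and much steeper linear function of the irrelevant frequencies (Sec. 4.2.2).
- We deduce matching upper and lower bounds on the ratio of adversarial risks (Sec. 4.2.3).
- For flat low-pass signals, we prove a $\Theta(k^2)$ ratio for almost every triple of label frequencies whose sum leaves the band. This needs no symmetry assumption, but covers only an initial constant fraction of the risk decrease (Sec. 4.3).
- We show that weight norms do not detect the size of the gap (Sec. 5).

## 2 Background

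### 2.1 Adaptive Gradient Methods

Given negative gradients $g_0,g_1,\dots$, Adam (Kingma and Ba, 2015) moves each coordinate by the learning rate times $s_t$, where
$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad s_t=\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon_0}.\tag{1}$$
Both memories start at zero. With bias correction, $\hat m_t=m_t/(1-\beta_1^{t+1})$ and $\hat v_t=v_t/(1-\beta_2^{t+1})$. Without it, $\hat m_t=m_t$ and $\hat v_t=v_t$.

We allow either version and any fixed $0\le\beta_1\le\beta_2<1$. We require $\epsilon_0>0$ unless $\beta_1=\beta_2$, and set $0/0=0$. Below, "Adam" means any member of this family. It includes the default parameters, RMSProp and signGD.

Wilson et al. (2017) and Balles and Hennig (2018) solved these methods on linear problems in which the sign of the first gradient already fits the labels up to scale. Such labels are nonlinear eigenvectors in the sense of Burger et al. (2016). Our proof rests on a stable, approximate form of this idea. It also uses the bound of Xie and Li (2024) on Adam's average step, which we reprove in the form we need.

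For GD, the lazy regime goes back to Jacot et al. (2018) and Chizat et al. (2019). Ghorbani et al. (2021) described its dependence on polynomial degree. Kernel limits of adaptive methods were derived by Malladi et al. (2023) and Yang and Littwin (2023).

### 2.2 Optimizers and Robustness

Khoury (2019) proved a growing robustness gap on the linear example of Wilson et al. There the adaptive solution labels every test point positive, so the standard errors differ as well.

For separable linear classification, the optimizer selects the norm in which the margin is maximized (Faghri et al., 2021; Zhang et al., 2024). Fan and Szepesvári (2026) and Gronich and Vardi (2026) refine this picture for Adam. Maximizing a linear margin under an $\ell_\infty$ weight constraint costs at most a factor $\sqrt d$ in the $\ell_2$ robustness radius. In our examples the radii can differ by a factor of order $d^{(p-1)/2}$.

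Melamed et al. (2023) found adversarial directions orthogonal to a data subspace in networks trained by GD. Those directions are inherited from the random initialization. Our initial network is identically zero, and the vulnerability is created by the optimizer.

We know of no earlier separation of arbitrary polynomial order between the robustness of Adam-trained and GD-trained networks at equal standard risk.

### 2.3 Frequency Representation

We call the vectors of an orthonormal basis $c_1,\dots,c_d$ of $\mathbb R^d$ frequencies, and write $\tilde x_l=\langle c_l,x\rangle$. The optimizer acts on the original coordinates, which we call pixels. In the discrete cosine transform (DCT), the frequency of index $q\in\{0,\dots,d-1\}$ is proportional to $(\cos(\pi q(i+\frac12)/d))_{0\le i<d}$. Images use products of two such vectors.

## 3 How a Nonlinearity Feeds the Irrelevant Frequencies

Fix an odd $p\ge3$, and number the frequencies so that $c_1,\dots,c_p$ carry the label. Define
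$$P(x)=\tilde x_1\cdots\tilde x_p,\qquad u_i=\sqrt d\,\big(c_1(i),\dots,c_p(i)\big),\qquad Q(u,w)=\sum_{l\le p}u_l\prod_{l'\le p,\ l'\ne l}\tilde w_{l'}.$$
Pixel $i$ of $\nabla P(w)$ equals $Q(u_i,w)/\sqrt d$. Two informal observations guide the analysis.

### 3.1 Observation I: The Neurons Must Cancel

A neuron with weight $w$ initially receives a gradient nearly proportional to $\sigma_1\cdots\sigma_p\nabla P(w)$. Fitting the label therefore requires a movement of order $1/(\sigma_1\cdots\sigma_p)$. This is far larger than the slope of the target.

The leading response of the network to a fixed small perturbation is given by the average movement of its neurons (Lemma B.2). For $w\sim\mathcal N(0,I_d)$ we have $\mathbb E\nabla P(w)=0$. Under GD, the large movements therefore cancel.

### 3.2 Observation II: Their Signs Do Not Cancel

For sign updates, the corresponding average is
$$M(u)=\mathbb E_w\operatorname{sign}Q(u,w).$$
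It vanishes when the median of $Q$ is zero, and a zero mean does not ensure this.

**Lemma 3.1.** *The function $M$ is continuous away from $0$ and is nonzero on an open cone. If $p=3$ and $u_1u_2u_3\ne0$, then $M(u)$ and the median of $Q(u,w)$ both have the sign opposite to $u_1u_2u_3$.*

The loss forces the optimizer to correct any imbalance along relevant frequencies. It does not see an imbalance along irrelevant ones.

## 4 Analysis of a Two-layer ReLU Network

### 4.1 Problem Setup

**Data.** We consider a sequence of problems with $d\to\infty$. As in Ma et al. (2023), the input $X\sim\mathcal N(0,\Sigma)$ has independent frequency coefficients with variances $\sigma_l^2$. We assume
$$\sum_l\sigma_l^2=1,\qquad \tau:=\max_l\sigma_l^2\to0.$$
The relevant subspace $V=\operatorname{span}\{c_l:\sigma_l>0\}$ has dimension $k$ and contains $c_1,\dots,c_p$. Put
$$\kappa=\sigma_1\cdots\sigma_p,\qquad \sigma_*=\min_{l\le p}\sigma_l,\qquad y(x)=P(x)/\kappa.$$
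Norms and inner products of functions are taken in $L^2(X)$, so $\|y\|=1$.

Let $\mathcal O$ be the space of square-integrable functions that are odd in each of $\tilde x_1,\dots,\tilde x_p$. The label is any $Y\in\mathcal O$ with $\langle Y,y\rangle=1$ and $\|Y\|=O(1)$. Examples are $Y=y$ and the binary parity $Y=(\pi/2)^{p/2}\operatorname{sign}y$. The standard and adversarial risks are
$$\mathcal R_s(f)=\tfrac12\mathbb E(f(X)-Y)^2,\qquad \mathcal R_a(f;\epsilon)=\tfrac12\mathbb E\sup_{\|\delta\|\le\epsilon}(f(X+\delta)-Y)^2.$$

**Network.** We train the hidden weights $W=(w_j)$ of
$$f(x)=\frac1{\sqrt n}\sum_{j=1}^na_j\operatorname{ReLU}(\langle w_j,x\rangle+b).$$
The neurons form $n/2$ independent pairs. The two neurons in a pair share an initial weight drawn from $\mathcal N(0,I_d)$ and have opposite signs $a_j=\pm1$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. The bias $b$ is a constant with $h:=\varphi^{(p-2)}(b)\neq0$, which implies $b\ne0$. The choice $b=0.1$ works for every $p$, because Hermite polynomials are monic with integer coefficients.

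**Training.** Both optimizers use the gradient of $\mathcal R_s$. GD has learning rate $\eta$. Adam has learning rate $\eta/\sqrt n$ and stability constant $\epsilon_0/\sqrt n$. The two values of $\eta$ may differ.

Let $D=d/\kappa$. Let $L=1+\log(1/\epsilon_0)$ for Adam with $\beta_1<\beta_2$, and $L=1$ otherwise. For a sufficiently large absolute constant $C_0$, we assume
$$\max\{1/n,\ \eta L,\ \epsilon_0\}\le D^{-C_0}.\tag{2}$$

Fix $\alpha\in(0,1)$. Each optimizer stops at the first step $T$ with $\mathcal R_s(f)\le\mathcal R_s(\alpha y)$, giving the networks $f^{\rm GD}$ and $f^{\rm Adam}$. For $Y=y$, this threshold is $(1-\alpha)^2/2$, which can be an arbitrarily small constant.

Asymptotic statements hold in probability over the initialization. Constants may depend on all the fixed parameters.

**The subspace.** Our exact description of Adam uses the following condition.

**Assumption 4.1.**

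(a) The empirical law of the points $\pm u_i$ converges weakly to a law $\mu$. This law has identity covariance, has no atom at $0$, and is invariant under changing the sign of any one coordinate.

(b) Uniformly over $v\in V$, we have $\|v\|_1\ge(1-o(1))\|\sum_{l\le p}\tilde v_lc_l\|_1$.

(c) $\|M\|_{L^2(\mu)}>0$.

**Proposition 4.2.** *Assumption 4.1 holds in the following cases, whatever the energies of the relevant frequencies.*

1. *Random subspaces. The basis is uniformly random and $k=o(d)$. Here the assumption holds in probability.*
2. *Images. The inputs are $N\times N$ images with $N$ even, and $p=3$. The label frequencies have DCT indices $(0,0)$, $(N/2,0)$ and $(0,N/2)$. The index $(N/2,N/2)$ is irrelevant.*
3. *One-dimensional DCT. The fixed integers $N_1,\dots,N_p$ are pairwise coprime and sufficiently large, $N_1$ is even, and $N=\prod_lN_l$ divides $d$. The label frequencies have indices $d/N_l$. No other positive multiple of $d/N$ is relevant.*

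### 4.2 Learning Dynamics of GD and Adam

We state the results here and prove them in the appendices.

#### 4.2.1 GD Dynamics

**Theorem 4.3.** *In the setting of Sec. 4.1, with or without Assumption 4.1, GD stops with probability tending to one. For every fixed $R\ge0$,*
$$\mathbb E\sup_{\|\delta\|\le R\sigma_*}\big|f^{\rm GD}(X+\delta)-\alpha y(X+\delta)\big|^2=o(1),\qquad \|W(T)-W(0)\|_F=\frac{\alpha+o(1)}{\sqrt p\,|h|\,\kappa}.$$

A perturbation of order $\sigma_*$ can change the sign of $y$ itself. So GD is robust up to the scale at which the true label changes.

#### 4.2.2 Adam Dynamics

Define
$$\bar Q=\mathbb E_{u\sim\mu,\,w}|Q(u,w)|,\qquad \nu=\frac{\Phi(b)}{h\bar Q\sqrt d}\big(M(u_i)\big)_i\in\mathbb R^d.$$

**Theorem 4.4.** *In the setting of Sec. 4.1 under Assumption 4.1, Adam stops with probability tending to one, and*
$$\|f^{\rm Adam}-\alpha y\|=o(1),\qquad \|W(T)-W(0)\|_F=\frac{\alpha+o(1)}{\bar Q\,|h|\,\kappa}.$$
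*For every deterministic sequence of perturbations with $\|\delta\|\to0$,*
$$\mathbb E\Big|f^{\rm Adam}(X+\delta)-\alpha y(X)-\frac\alpha\kappa\langle\nu,\delta\rangle\Big|=o\Big(1+\frac{\|\delta\|}\kappa\Big).\tag{3}$$
*The norm of $\nu$ tends to a positive constant, and its projection onto $V$ tends to zero.*

The direction $\nu$ does not depend on the input, the random seed or Adam's hyperparameters. In the image example, it is a multiple of the checkerboard frequency $(N/2,N/2)$.

The proof avoids tracking individual gradients. It shows that Adam fits the label asymptotically as fast as its coordinate-wise speed limit allows. Only one pattern of signs achieves that speed, and this determines the weights.

#### 4.2.3 Comparing the Adversarial Risks

**Theorem 4.5.** *In the setting of Sec. 4.1 under Assumption 4.1, the two standard risks differ by $o(1)$, while*
$$\frac{\mathcal R_a(f^{\rm Adam};\sigma_*)}{\mathcal R_a(f^{\rm GD};\sigma_*)}=\Theta\!\left(\frac{\prod_{l\le p}\sigma_l^{-2}}{\sum_{l\le p}\sigma_l^{-2}}\right).\tag{4}$$
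*As classifiers of $\operatorname{sign}y(X)$, both networks have accuracy tending to one. At any radius $\kappa\ll\epsilon\ll\sigma_*$, the robust accuracy tends to one for GD and to zero for Adam. The attack uses only $\pm\epsilon e$, for one deterministic unit vector $e\perp V$.*

For a flat spectrum, (4) is $\Theta(k^{p-1})$. Case 3 of Proposition 4.2 allows $k=\Theta(d)$, so the ratio can exceed any fixed power of $d$.

For a spectrum resembling that of natural images, take case 2 with energies proportional to $1/(1+|\omega|^2)$ on the disc of indices $|\omega|\le N/2$. The ratio is then $\Theta(d\log^2d)$.

### 4.3 Low-pass Signals with Typical Label Frequencies

The effect also appears without the symmetry of Assumption 4.1.

**Theorem 4.6.** *Take the setting of Sec. 4.1 with $p=3$ and the one-dimensional DCT. Let the indices $0,\dots,k-1$ be relevant with equal energies, where $k/d\to\chi\in(0,1/3]$. Let the label indices satisfy $k_l/d\to\chi_l\in(0,\chi)$. Suppose that $1,\chi_1,\chi_2,\chi_3$ are rationally independent and that $\chi_1+\chi_2+\chi_3>\chi$.*

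*Then there is $\alpha_0>0$ such that, for every fixed $\alpha\in(0,\alpha_0]$, both optimizers stop with probability tending to one, their standard risks differ by $o(1)$, and*
$$\mathcal R_a(f^{\rm Adam};k^{-1/2})\big/\mathcal R_a(f^{\rm GD};k^{-1/2})=\Theta(k^2).$$

## 5 Connecting Weight Norms to the Robustness of Networks

For a linear model that fits the data, the weight norm determines the adversarial risk. Ma et al. (2023) carried this idea to networks through the product of the layers' operator norms. In our setting, that product is the same for both optimizers up to a factor $1+o(1)$. Indeed, $\|W(0)\|_{\rm op}\ge(1-o(1))\sqrt n$, whereas both displacements are $O(1/\kappa)=o(\sqrt n)$.

Distance from initialization does not explain the gap either. By Theorems 4.3 and 4.4, the ratio of the distances tends to $\sqrt p/\bar Q$. In the image example $\bar Q=2/\sqrt3$. Adam thus moves $3/2$ times as far as GD, while the ratio of adversarial risks diverges.

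What differs is how the movements combine. A displacement of order $1/\kappa$ permits a slope of order $1/\kappa$, and Adam attains it. GD has the same budget, but its neurons cancel.

## 6 Conclusions

For parity targets on the subspaces studied here, lazy ReLU networks trained by GD and Adam agree on the data and differ sharply just off it. The ratio of their adversarial risks is the product of the inverse label energies divided by their sum, up to constants.

The analysis has several limitations. It uses population gradients, one trained layer, a paired initialization and small learning rates. The stopping level is fixed as the dimension grows, and the exponent in (2) is not optimized. We do not treat general targets, small minibatches or feature learning. Feature learning is a natural next case, since it may reduce the cancellation that the task demands.

## A Gaussian Estimates

Appendices A and B collect estimates that do not depend on the optimizer. Appendices C, D and E prove the theorems. Appendix F proves Lemma 3.1 and Proposition 4.2.

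We use two elementary facts.

**Moments.** Let $S=\sum_l\lambda_lZ_l^2$, where the $Z_l$ are independent standard normals, $0\le\lambda_l\le\tau$ and $\sum_l\lambda_l\in[\frac12,1]$. Then $\operatorname{Var}S\le2\tau$, and every fixed positive or negative moment of $S$ is eventually bounded. For the negative moments, integrate the bound $\mathbb Ee^{-tS}\le(1+2t\tau_0)^{-1/(4\tau_0)}$ against $t^{q-1}$. This bound holds whenever $\tau\le\tau_0$.

This fact applies to $\|X\|^2$, to $\rho(w):=w^\top\Sigma w$, and to the squared norm of any projection of $X$ of codimension at most $p+1$.

**Differences.** For smooth $\psi$ and independent $U_l$ uniform on $[-1,1]$,
$$2^{-q}\sum_{e\in\{\pm1\}^q}\Big(\prod_le_l\Big)\psi\Big(t+\sum_le_lt_l\Big)=\Big(\prod_lt_l\Big)\mathbb E\,\psi^{(q)}\Big(t+\sum_lU_lt_l\Big).\tag{5}$$

Write $I_w(x)=\mathbb 1\{\langle w,x\rangle+b>0\}$. Define
$$K(x,x')=\langle x,x'\rangle\,\mathbb E_wI_w(x)I_w(x'),\qquad KA(x)=\mathbb E[K(x,X')A(X')],$$
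where $X'$ is an independent copy of $X$. The operator $K$ preserves $\mathcal O$ and satisfies $0\preceq K\preceq I$. Also $|KA(x)|\le\|x\|\|A\|$ for every $x\in\mathbb R^d$.

**Lemma A.1.** *For fixed $R\ge 0$, uniformly over $A\in\mathcal O$ with $\|A\|\le1$,*
$$\Big\|\sup_{\|\delta\|\le R\sigma_*}\big|KA(X+\delta)-ph^2\kappa^2\langle A,y\rangle\,y(X+\delta)\big|\Big\|=o(\kappa^2).$$

*Proof.* Write $K=t\Psi(r,r',t)$, where $r=\|x\|^2$, $r'=\|x'\|^2$ and $t=\langle x,x'\rangle$. By Plackett's identity, $\partial_t\Psi$ is the density at $(b,b)$ of a centered Gaussian pair with variances $r,r'$ and covariance $t$. Each further $t$-derivative differentiates this density once in each argument.

Hence $\partial_t^p(t\Psi)$ is continuous on $\{rr'>t^2\}$ and is bounded there by a polynomial in $r$, $r'$ and $(rr'-t^2)^{-1}$. At $(1,1,0)$ it equals $ph^2$.

Average over the sign changes of $\tilde X'_1,\dots,\tilde X'_p$ and apply (5). This gives
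$$KA(x)=\kappa^2y(x)\,\mathbb E[A(X')y(X')H(x,X')],$$
where $H$ is the mean over $U$ of $\partial_t^p(t\Psi)$ at
$$r=\|x\|^2,\qquad r'=\|X'\|^2,\qquad t=\sum_{l\le p}U_l\tilde x_l\tilde X'_l+\sum_{l>p}\tilde x_l\tilde X'_l.$$
At these points $\mathbb Et^2\le\tau\|x\|^2$. Also $rr'-t^2\ge\|x\|^2\|\Pi X'\|^2$, where $\Pi$ projects onto the orthogonal complement of $x,c_1,\dots,c_p$.

By the moment bounds, $E(x):=\|H(x,\cdot)-ph^2\|_{L^4}$ is at most $C(\|x\|^C+\|x\|^{-C})$. By continuity and uniform integrability, it tends to zero along any sequence with $\|x\|\to1$. The error in the lemma at a point $x$ is at most $C\kappa^2|y(x)|E(x)$.

On the event $\|X\|\ge2R\sigma_*$, the variable $\sup_\delta E(X+\delta)$ has bounded moments and tends to zero in probability. Moreover,
$$\sup_\delta|y(X+\delta)|\le\prod_{l\le p}\big(|\tilde X_l|/\sigma_l+R\big).$$
So this event contributes $o(\kappa^2)$. Its complement has probability $O(\sigma_*^q)$ for every $q$. Since $|KA(x)|\le\|x\|$ and $\sigma_*^p\le\kappa$, the complement also contributes $o(\kappa^2)$. ∎

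**Lemma A.2.** *Let $G_A(w)=\mathbb E[A(X)I_w(X)X]$. For $A=y$ and for $A=Y$,*
$$\mathbb E_w\|G_A(w)-\kappa h\nabla P(w)\|^2=o(\kappa^2).$$

*Proof.* Let $\varphi_\rho$ be the centered normal density with variance $\rho=\rho(w)$. Gaussian integration by parts gives
$$\mathbb E\big[y(X)\operatorname{ReLU}(\langle w,X\rangle+b)\big]=\kappa P(w)\varphi_\rho^{(p-2)}(b).$$
Differentiating in $w$ and using $\partial_\rho\varphi_\rho=\frac12\varphi_\rho''$, we obtain
$$G_y(w)=\kappa\varphi_\rho^{(p-2)}(b)\nabla P(w)+\kappa P(w)\varphi_\rho^{(p)}(b)\Sigma w.$$
Since $b\neq0$, both derivatives are bounded uniformly in $\rho$. We also have $\rho\to1$ in probability and $\mathbb E\|\Sigma w\|^4\le3\tau^2$. This proves the claim for $y$.

Finally, $Y-y$ lies in $\mathcal O$ and is orthogonal to $y$. Lemma A.1 gives $\mathbb E\|G_{Y-y}\|^2=\langle Y-y,K(Y-y)\rangle=o(\kappa^2)$. ∎

## B The Finite-width Network

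From now on, $w_j$ denotes the initial weight and $I_j=I_{w_j}$. We write the current weight as $w_j+a_j\theta_j/\sqrt n$. For arrays $\theta=(\theta_j)$, set
$$\langle\theta,\theta'\rangle=\operatorname{avg}_j\langle\theta_j,\theta'_j\rangle,\qquad \|\theta\|_1=\operatorname{avg}_j\|\theta_j\|_1,\qquad \bar\theta=\operatorname{avg}_j\theta_j.$$
Then $\|\theta\|=\|W-W(0)\|_F$. The linearized network and its adjoint are
$$J\theta(x)=\operatorname{avg}_jI_j(x)\langle\theta_j,x\rangle,\qquad (J^*A)_j=G_A(w_j).$$

Put $g_j=-a_j\sqrt n\,\nabla_{w_j}\mathcal R_s$, evaluated at the current weights. A GD step adds $\eta g$ to $\theta$. An Adam step adds $\eta s$, with $s$ computed from $g$ by (1). We write $f_t$ for the network at step $t$, and $F_t=J\theta(t)$.

Let $\nabla P$ also denote the array $(\nabla P(w_j))_j$. Lemma A.2 and Markov's inequality give
$$\|J^*y-\kappa h\nabla P\|=o(\kappa),\qquad\|J^*(Y-y)\|=o(\kappa).\tag{6}$$

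We call a quantity *negligible* if it is $O(D^c(n^{-1/16}+\eta L+\epsilon_0))$ for an absolute constant $c$. Only finitely many exponents $c$ occur below. We choose $C_0$ so that all these quantities are $o(1)$.

**Lemma B.1.** *Let $K_n(x,x')=\langle x,x'\rangle\operatorname{avg}_jI_j(x)I_j(x')$. With probability tending to one, the following are negligible, uniformly over $\theta$ with $\max_j\|\theta_j\|\le D^2$:*
$$\sup_{x,x'}\frac{|K_n(x,x')-K(x,x')|}{\|x\|\|x'\|},\qquad\sup_x\frac{|f(x)-J\theta(x)|}{\|x\|},\qquad\max_j\|g_j-(J^*(Y-J\theta))_j\|.$$

*Proof.* Intersections of two half-spaces have VC dimension $O(d)$. The expected uniform deviation of the empirical measure of the $w_j$ on these sets is therefore $O(\sqrt{d/n})$ (Vershynin, 2018, Theorem 8.3.23). With probability tending to one, the deviation is at most $d/\sqrt n$. This proves the first claim.

Neuron $j$ contributes to $f(x)-J\theta(x)$ only if
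$$|\langle w_j,x\rangle+b|\le D^2\|x\|/\sqrt n,$$
and it then contributes at most $D^2\|x\|/n$. This slab of weights has Gaussian measure at most $D^2/\sqrt n$. The second claim follows.

A centered normal density of any variance is at most $1/|t|$ at $t$, and $b\ne0$. Splitting on whether $\|X\|\le n^{1/4}$, we see that each neuron changes its activation at $X$ with probability at most $CD^2n^{-1/4}$. By Hölder's inequality, the third quantity is at most
$$\|f-J\theta\|+C\|Y-J\theta\|(D^2n^{-1/4})^{1/4}.$$
This is negligible. ∎

**Lemma B.2.** *The following hold uniformly over $F=J\theta$ with $\max_j\|\theta_j\|\le C/\kappa$.*

*(i) For deterministic $\delta$ with $\|\delta\|\to0$,*
$$\mathbb E\big|F(X+\delta)-F(X)-\Phi(b)\langle\bar\theta,\delta\rangle\big|=o(\|\delta\|/\kappa).$$

*(ii) $\mathbb E\sup_{\|\delta\|\le\sigma_*}|F(X+\delta)-F(X)|^2=O(\sigma_*^2/\kappa^2)$.*

*Proof.* We have
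$$F(x+\delta)-F(x)=\operatorname{avg}_jI_j(x+\delta)\langle\theta_j,\delta\rangle+\operatorname{avg}_j\big(I_j(x+\delta)-I_j(x)\big)\langle\theta_j,x\rangle.\tag{7}$$

(i) The first average differs from $\Phi(b)\langle\bar\theta,\delta\rangle$ by a function whose squared norm is at most
$$\frac{C\|\delta\|^2}{\kappa^2}\operatorname{avg}_{j,j'}\Big|\mathbb E\big[(I_j(X+\delta)-\Phi(b))(I_{j'}(X+\delta)-\Phi(b))\big]\Big|.$$
For independent $w,w'$, the pair $(\langle w,X+\delta\rangle,\langle w',X+\delta\rangle)$ is Gaussian given $w,w'$. Its mean tends to $0$ and its covariance tends to $I_2$, in probability. So the last average is $o(1)$.

For the second term of (7), let $Z=\langle w_j,X\rangle/\sqrt{\rho(w_j)}$. The activation changes only when $Z$ lies in an interval of length $|\langle w_j,\delta\rangle|/\sqrt{\rho(w_j)}$. Also,
$$\mathbb E\big[|\langle\theta_j,X\rangle|\ \big|\ Z\big]\le\sqrt\tau\,\|\theta_j\|(1+|Z|).$$
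Since $(1+|z|)\varphi(z)$ is bounded, the second term has $L^1$ norm at most
$$\frac{C\sqrt\tau}{\kappa}\operatorname{avg}_j\frac{|\langle w_j,\delta\rangle|}{\sqrt{\rho(w_j)}}=o(\|\delta\|/\kappa).$$

(ii) Put $r=\|\delta\|/\|x\|$ and $b'=b/\|x\|$, and suppose $r\le\frac12$. For Gaussian $w$, a change of activation implies $|Z+b'|\le r(|Z|+|Z'|)$, with $Z,Z'$ independent standard normals. This in turn implies $|Z+b'|\le2r(|b'|+|Z'|)$.

The probability of a change is therefore at most $Cr(1+1/\|x\|)$, and this bound is trivial for $r>\frac12$. The VC estimate transfers it to the fraction of neurons, up to a negligible error. By (7), the supremum is at most $C(\sigma_*/\kappa)(1+1/\|x\|)$ plus a negligible multiple of $\|x\|$. Taking second moments proves the claim. ∎

## C Dynamics of GD

*Proof of Theorem 4.3.* Consider times with $\eta t\le C\kappa^{-2}$. Define the kernel iteration
$$\bar F_0=0,\qquad \bar F_{t+1}=\bar F_t+\eta K(Y-\bar F_t).$$
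Since $I-\eta K$ is a contraction, $\|Y-\bar F_t\|\le\|Y\|$. Thus $\bar F_t=KA_t$, where
$$A_t=\eta\sum_{t'<t}(Y-\bar F_{t'})\in\mathcal O,\qquad\|A_t\|=O(\kappa^{-2}).$$
Set $\alpha_t=ph^2\kappa^2\langle A_t,y\rangle$. Lemma A.1 gives, uniformly in $t$,
$$\Big\|\sup_{\|\delta\|\le R\sigma_*}\big|\bar F_t(X+\delta)-\alpha_ty(X+\delta)\big|\Big\|=o(1).\tag{8}$$
Consequently $\alpha_{t+1}-\alpha_t=\eta ph^2\kappa^2(1-\alpha_t+o(1))$, and so
$$\alpha_t=1-e^{-ph^2\kappa^2\eta t}+o(1).$$

We now compare this iteration with the network. While $\max_j\|\theta_j\|\le D^2$, Lemma B.1 gives
$$F_{t+1}=F_t+\eta K(Y-F_t)+\eta E_t,$$
with $\sup_x|E_t(x)|/\|x\|$ negligible. By contraction, $\|F_t-\bar F_t\|$ is negligible. Summing the recursion and using $|KA(x)|\le\|x\|\|A\|$ shows that $\sup_x|F_t(x)-\bar F_t(x)|/\|x\|$ is negligible too.

It follows that $\|g_j\|\le\|Y-f_t\|=O(1)$. Hence $\|\theta_j\|=O(\kappa^{-2})=o(D^2)$, and by induction the restriction on $\theta$ always holds. So (8) holds with $f_t$ in place of $\bar F_t$.

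The function $\mathcal R_s(\alpha y)=\frac12\|Y\|^2-\alpha+\frac12\alpha^2$ is strictly decreasing on $[0,1]$. For large enough $C$, GD therefore stops within the time range, with $\alpha_T=\alpha+o(1)$.

Finally, $\theta(T)-J^*A_T$ is negligible. Lemmas A.1 and B.1 give
$$\|\theta(T)\|^2=\langle A_T,KA_T\rangle+o(1)=\frac{\alpha^2+o(1)}{ph^2\kappa^2}.\qquad∎$$

## D Dynamics of Adam

### D.1 A Speed Limit and a Descent Inequality

The bound on $\sum_ts_t$ below is a version of the average-step bound of Xie and Li (2024).

**Lemma D.1.** *Let $g_t$ be scalars with $|g_t|\le G$ and $|g_{t+1}-g_t|\le\zeta$. Put $\Lambda=1+\log(1+G/\epsilon_0)$ if $\beta_1<\beta_2$, and $\Lambda=1$ otherwise. Then the steps in (1) satisfy*
$$|s_t|\le C,\qquad\Big|\sum_{t'<t}s_{t'}\Big|\le t+C\Lambda,\qquad g_ts_t\ge|g_t|-C\big(\zeta+\epsilon_0+G\beta_2^{t/2}\big).$$

*Proof.* Extend the sequences by zero to negative times. By Jensen's inequality,
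$$m_t^2\le q_t:=(1-\beta_1)\sum_{r\ge0}\beta_1^rg_{t-r}^2.$$
Substituting $g_t^2=(v_t-\beta_2v_{t-1})/(1-\beta_2)$ gives
$$q_t=v_t+B\sum_{r\ge1}\omega_r(v_t-v_{t-r}),\qquad B=\frac{\beta_2-\beta_1}{1-\beta_2},\qquad\omega_r=(1-\beta_1)\beta_1^{r-1}.$$
Let $V_t=v_t+\epsilon_0^2$. Then $q_t/V_t\le1+B$. If $B>0$, we also have
$$\frac{q_t}{V_t}\le1+B\sum_{r\ge1}\omega_r\log\frac{V_t}{V_{t-r}}.$$
Summed over time, the logarithms of lag $r$ telescope to at most $r\log(1+G^2/\epsilon_0^2)$. In all cases, therefore, $\sum_{t'<t}q_{t'}/V_{t'}\le t+C\Lambda$. The first two claims follow from
$$|s_t|\le(1-\beta_1^{t+1})^{-1}\sqrt{q_t/V_t},\qquad \sqrt z\le(1+z)/2.$$

By the triangle inequality in weighted $\ell_1$ and $\ell_2$, both $|\hat m_t-g_t|$ and $|\sqrt{\hat v_t}-|g_t||$ are at most $C(\zeta+G\beta_2^{t/2})$. Insert these bounds into $s_t(\sqrt{\hat v_t}+\epsilon_0)=\hat m_t$ and multiply by $\operatorname{sign}g_t$. This gives the third claim. ∎

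Put $\lambda_0=\kappa|h|\sqrt d$, and consider times with $\eta t\le C/\lambda_0$. Since $|s_t|\le C$, we have $\max_j\|\theta_j\|\le C/\kappa$, so Lemmas B.1 and B.2 apply.

The entries of $g$ are $O(D)$. Their one-step changes are negligible, by Lemma B.1 and the bound $\|F_{t+1}-F_t\|\le C\eta\sqrt d$. Lemma D.1 then gives the speed limit
$$\max_{j,i}|\theta_{ji}(t)|\le\eta t+o(1/\lambda_0).\tag{9}$$
By (6), $\langle Y-y,F_t\rangle=o(1)$. Hence
$$\mathcal R_s(f_t)-\mathcal R_s(y)=\tfrac12\|y-F_t\|^2+o(1).\tag{10}$$

Next, sum over time the identity
$$\mathcal R_s(F_{t+1})=\mathcal R_s(F_t)-\eta\langle J^*(Y-F_t),s_t\rangle+\tfrac12\eta^2\|Js_t\|^2.$$
By Lemmas B.1 and D.1, we may replace each inner product by $\|J^*(Y-F_t)\|_1$ in an upper bound, at a negligible total cost. The quadratic terms also have a negligible sum. Since $\|J^*(Y-y)\|_1=o(\lambda_0)$, we obtain
$$\tfrac12\|y-F_t\|^2\le\tfrac12-\eta\sum_{t'<t}\|J^*(y-F_{t'})\|_1+o(1).\tag{11}$$
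The estimates (9)–(11) are uniform in $t$ and do not use Assumption 4.1.

### D.2 A Direction That Fits the Label at Full Speed

Let $\lambda=\bar Q\lambda_0$ and $Q_{ji}=Q(u_i,w_j)$.

**Lemma D.2.** *Under Assumption 4.1, there is an array $s^\circ$ with entries in $[-1,1]$ such that*
$$\|Js^\circ-\lambda y\|=o(\lambda),\qquad\|\Pi_V\operatorname{avg}_js_j^\circ\|=o(\sqrt d),$$
*where $\Pi_V$ is the orthogonal projection onto $V$.*

*Proof.* Define $\Gamma_l(w)=\mathbb E_{u\sim\mu}[u_l\operatorname{sign}Q(u,w)]$. For every $w$ and every $v\in V$,
$$\sqrt d\sum_{l\le p}\Gamma_l(w)\tilde v_l\le\sqrt d\,\mathbb E_\mu\Big|\sum_{l\le p}u_l\tilde v_l\Big|\le(1+o(1))\Big\|\sum_{l\le p}\tilde v_lc_l\Big\|_1\le(1+\xi)\|v\|_1,$$
where $\xi=o(1)$ does not depend on $w$ or $v$. The last step is Assumption 4.1(b). The middle step follows from (a). Indeed, $\operatorname{avg}_i\|u_i\|^2=p$, so the first absolute moments of linear forms converge uniformly on the unit sphere, and their limits are positive.

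By the Hahn–Banach theorem, there is $s_j^\circ\in[-1,1]^d$ with
$$\langle s_j^\circ,v\rangle=\frac{\operatorname{sign}(h)\sqrt d}{1+\xi}\sum_{l\le p}\Gamma_l(w_j)\tilde v_l\qquad\text{for all }v\in V.$$
By the symmetry of $\mu$, the function $\Gamma_l$ is odd in $\tilde w_{l'}$ for each $l'\le p$ other than $l$. In particular it has mean zero, and the second claim follows from the law of large numbers.

For the first claim, let $x\in V$ and $r^2=\sum_{l>p}\tilde x_l^2$. Integrating out the other coordinates of $w$ replaces $I_w(x)$ by $\Phi((b+\sum_{l\le p}\tilde w_l\tilde x_l)/r)$. Apply (5) in the $p-1$ variables in which $\Gamma_l$ is odd:
$$\tilde x_l\,\mathbb E_w[I_w(x)\Gamma_l(w)]=P(x)\,\mathbb E\Big[\Gamma_l(w)\Big(\prod_{l'\ne l}\tilde w_{l'}\Big)r^{1-p}\varphi^{(p-2)}\Big(\frac{b+\tilde w_l\tilde x_l+\sum_{l'\ne l}U_{l'}\tilde w_{l'}\tilde x_{l'}}r\Big)\Big].$$
Here $l'$ ranges over $1,\dots,p$.

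At $x=X$, we have $r\to1$ and $\tilde x_1,\dots,\tilde x_p\to0$ in probability, and $1/r$ has bounded moments. The sum over $l$ of the expectations on the right therefore converges in $L^4(X)$ to
$$h\,\mathbb E\sum_{l\le p}\Gamma_l(w)\prod_{l'\neq l}\tilde w_{l'}=h\bar Q.$$
So the mean of $Js^\circ$ over the initialization is $\lambda y+o(\lambda)$ in $L^2(X)$. Its integrated variance is $O(d/n)=o(\lambda^2)$. ∎

### D.3 Proof of Theorem 4.4

**The function on the data.** Put $\alpha_t=\lambda\eta t$ and consider times with $\alpha_t\le1$. By (6) and the law of large numbers,
$$\operatorname{avg}_{j,i}|Q_{ji}|=\bar Q+o(1),\qquad\|J^*y\|_1=(1+o(1))\lambda.$$
The speed limit (9) then gives
$$\langle y,F_t\rangle\le\alpha_t+o(1).\tag{12}$$
By (11), $\|y-F_t\|\le1+o(1)$. Lemma D.2 and (12) yield
$$\|J^*(y-F_t)\|_1\ge\langle y-F_t,Js^\circ\rangle\ge\lambda(1-\alpha_t-o(1)).$$
Substituting this into (11) gives $\|y-F_t\|^2\le(1-\alpha_t)^2+o(1)$. Using (12) again,
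$$\|F_t-\alpha_ty\|^2=\|y-F_t\|^2-2(1-\alpha_t)\langle y-F_t,y\rangle+(1-\alpha_t)^2\le o(1).$$
By (10), Adam stops with $\alpha_T=\alpha+o(1)$, and $\|f^{\rm Adam}-\alpha y\|=o(1)$.

**The weights.** Let $S_{ji}=\operatorname{sign}(hQ_{ji})$. Consider any array $\vartheta$ with
$$\max_{j,i}|\vartheta_{ji}|\le1+o(1),\qquad\langle y,J\vartheta\rangle=(1+o(1))\lambda.$$
By (6), $\operatorname{avg}_{j,i}|Q_{ji}|S_{ji}\vartheta_{ji}=\bar Q+o(1)$. Since $S_{ji}\vartheta_{ji}\le1+o(1)$, this implies
$$\operatorname{avg}_{j,i}|Q_{ji}|\,|\vartheta_{ji}-S_{ji}|=o(1).$$
Because $\mu$ has no atom at $0$, neither does the limiting law of $|Q_{ji}|$. Split the average according to whether $|Q_{ji}|\le r$, and then let $r\downarrow0$. The entries are bounded, so we obtain
$$\|\vartheta-S\|=o(\sqrt d).\tag{13}$$

Apply (13) to $\vartheta=\lambda\theta(T)/\alpha$. This gives $\|\theta(T)\|=(\alpha+o(1))\sqrt d/\lambda$, which is the stated displacement. Averaging over $j$ and using the law of large numbers gives
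$$\big\|\Phi(b)\bar\theta(T)-\alpha\nu/\kappa\big\|=o(1/\kappa).$$
Lemmas B.1 and B.2(i) now prove (3).

**The direction.** Apply (13) to $\vartheta=s^\circ$. The second claim of Lemma D.2 then gives $\|\Pi_V\nu\|\to0$. Finally, $M^2$ is even, bounded and continuous away from $0$, so
$$\|\nu\|\to\frac{\Phi(b)\|M\|_{L^2(\mu)}}{|h|\bar Q}>0.\qquad∎$$

### D.4 Proof of Theorem 4.5

Both networks equal $\alpha y+o(1)$ in $L^2(X)$, and $y(X)$ has a fixed law without atoms. This proves the claims about standard risk and accuracy.

Theorem 4.3 gives $\mathcal R_a(f^{\rm GD};\sigma_*)=O(1)$. This risk is also at least the standard risk, which is at least $(1-\alpha)^2/2-o(1)$.

Let $e$ be the normalized projection of $\nu$ onto $V^\perp$, and note that $\sigma_*/\kappa\to\infty$. Equation (3) with $\delta=\sigma_*e$ gives $\mathcal R_a(f^{\rm Adam};\sigma_*)=\Omega(\sigma_*^2/\kappa^2)$. Lemmas B.1 and B.2(ii) give the matching upper bound. Since $\sigma_*^{-2}\le\sum_{l\le p}\sigma_l^{-2}\le p\sigma_*^{-2}$, equation (4) follows.

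Now let $\kappa\ll\epsilon\ll\sigma_*$. Then $\sup_{\|\delta\|\le\epsilon}|y(X+\delta)-y(X)|\to0$ in probability. By Theorem 4.3, the robust accuracy of GD tends to one. By (3), $f^{\rm Adam}(X\pm\epsilon e)\to\pm\infty$ in probability, so the robust accuracy of Adam tends to zero. ∎

## E Low-pass Signals

*Proof of Theorem 4.6.* For $q\in\mathbb R^d$, define
$$\mathcal L(q)=\operatorname{avg}_i\mathbb E_w|Q(u_i,w)-q_i|.$$
Its minimizer over $\mathbb R^d$ is the vector of medians, $q_i^*=\operatorname{med}(u_i)$. Let $q^\circ$ minimize $\mathcal L$ over $V$.

**Step 1: The medians are not band-limited.** The support of $Q(u,w)$ is an interval, so its median is unique and continuous in $u$. The $u_i$ lie in a fixed cube. By convexity and compactness, for every $r>0$ there is $c_r>0$ with
$$\operatorname{avg}_i|q_i^\circ-q_i^*|\le r+\big(\mathcal L(q^\circ)-\mathcal L(q^*)\big)/c_r.\tag{14}$$

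Put $t_i=\pi(i+\frac12)/d$ and $e_i=\cos((k_1+k_2+k_3)t_i)$. For large $d$ we have $k\le k_1+k_2+k_3<d$, so $e\perp V$.

For an integer $N$, $\operatorname{avg}_i\cos(Nt_i)=0$ unless $2d$ divides $N$. By rational independence and Weyl's criterion, the points $\pm(k_1t_i,k_2t_i,k_3t_i)$ equidistribute on the torus. With $\psi$ uniform on the torus,
$$\operatorname{avg}_ie_iq_i^*\to\mathbb E\Big[\operatorname{med}\big((\sqrt2\cos\psi_l)_{l\le3}\big)\prod_{l\le3}\cos\psi_l\Big]<0.$$
Here the terms containing sines vanish by symmetry, and the sign comes from Lemma 3.1.

Since $\langle e,q^\circ\rangle=0$, the left side of (14) stays bounded away from zero. Hence $\mathcal L(q^\circ)-\mathcal L(q^*)\ge\Delta$ eventually, for a constant $\Delta>0$.

**Step 2: A descent direction.** The optimality of $q^\circ$ gives a function $s(w)\in[-1,1]^d$ with $\mathbb Es\perp V$ and
$$\operatorname{avg}_i\mathbb E[s_i(w)Q(u_i,w)]=\mathcal L(q^\circ).$$
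Here $s_i=\operatorname{sign}(Q(u_i,w)-q_i^\circ)$ if $u_i\neq0$, and $s_i$ is a constant subgradient otherwise. In particular, $s$ is an even function of $(\tilde w_1,\tilde w_2,\tilde w_3)$.

Put $s_j^\circ=\operatorname{sign}(h)s(w_j)$. By (6),
$$\langle y,Js^\circ\rangle=\lambda_0(\mathcal L(q^\circ)+o(1)).$$

We claim that $\|Js^\circ\|\le C\lambda_0$. Let $\xi_l=\langle s-\mathbb Es,c_l\rangle$. These functions are even and centered, and $\sum_l\mathbb E\xi_l^2\le d$. For $x\in V$,
$$\mathbb E_w[I_w(x)\langle s(w),x\rangle]=\sum_l\tilde x_l\,\mathbb E_w[\xi_l(w)E(w,x)].$$
Here $E$ is $\Phi((b+\sum_{l\le3}\tilde w_l\tilde x_l)/r)$ minus its Taylor terms of orders zero and one in $w$, and $r^2=\sum_{l>3}\tilde x_l^2$. Thus
$$\|E(\cdot,x)\|_{L^2(w)}\le Cr^{-2}(\tilde x_1^2+\tilde x_2^2+\tilde x_3^2).$$
The $l$-th summand has squared $L^2(X)$ norm at most $C\tau^3\mathbb E\xi_l^2$. The summands with $l>3$ are orthogonal, since $E$ is even in each of those $\tilde x_l$. So the sum has squared norm $O(d\tau^3)=O(\lambda_0^2)$. The sampling error has mean square $O(d/n)$, which proves the claim.

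**Step 3: Fast progress forces a large mean update.** Put $z_t=\lambda_0\eta t$ and consider times with $z_t\le1$. Since $\mathcal L(0)\le\sqrt3$, equations (6) and (9) give $\langle y,F_t\rangle\le2z_t+o(1)$. Then (11) gives $\|F_t\|^2\le4z_t+o(1)$.

Use the bound $\|J^*(y-F_t)\|_1\ge\langle y,Js^\circ\rangle-\|F_t\|\|Js^\circ\|$ in (11). We obtain
$$\langle y,F_t\rangle\ge\tfrac12-\tfrac12\|y-F_t\|^2\ge z_t\mathcal L(q^\circ)-Cz_t^{3/2}-o(1).\tag{15}$$
On the other hand, write $Q_{ji}=(Q_{ji}-q_i^*)+q_i^*$. By (6) and (9),
$$\langle y,F_t\rangle\le z_t\mathcal L(q^*)+\frac{\kappa h}{\sqrt d}\langle q^*,\bar\theta(t)\rangle+o(1).\tag{16}$$

Choose $z_*\in(0,1]$ with $C\sqrt{z_*}\le\Delta/2$, and set $\alpha_0=z_*\Delta/4$. By (10), Adam stops when the middle term of (15) reaches $\alpha-\alpha^2/2+o(1)$. Since $\mathcal L(q^\circ)\ge\Delta$, for $\alpha\le\alpha_0$ this happens with
$$\alpha/4-o(1)\le z_T\le z_*.$$
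One step changes the risk by $o(1)$, so the two standard risks agree up to $o(1)$.

Comparing (15) and (16) gives
$$\frac{\kappa h}{\sqrt d}\langle q^*,\bar\theta(T)\rangle\ge\frac{\alpha\Delta}8-o(1).$$
Since $\|q^*\|=O(\sqrt d)$, Lemmas B.1 and B.2(i) with $\delta=\sigma_*q^*/\|q^*\|$ give $\mathcal R_a(f^{\rm Adam};\sigma_*)=\Omega(\sigma_*^2/\kappa^2)$. Lemma B.2(ii) gives the matching upper bound. As in Appendix D.4, $\mathcal R_a(f^{\rm GD};\sigma_*)=\Theta(1)$. Finally, $\sigma_*^2/\kappa^2=k^2$. ∎

## F Sign Imbalance and the Examples

*Proof of Lemma 3.1.* For $u\ne0$, the polynomial $Q(u,\cdot)$ is nonzero almost surely. So $M$ is continuous there by dominated convergence. It is also invariant under positive scaling of $u$.

Let $u$ be standard Gaussian and put $\gamma_l=\prod_{l'\ne l}\tilde w_{l'}$. Conditioning on $w$ and on $\langle u,\gamma\rangle$ gives
$$\mathbb E\Big[M(u)\prod_lu_l\Big]=\mathbb E\big[\operatorname{sign}(Z)\mathrm{He}_p(Z)\big]\ \mathbb E\frac{\prod_l\gamma_l}{\|\gamma\|^p},$$
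where $Z$ is standard normal and $\mathrm{He}_p$ is the Hermite polynomial. The first factor is $2\varphi(0)\mathrm{He}_{p-1}(0)$, which is nonzero because $p$ is odd. The second is positive because $\prod_l\gamma_l=P(w)^{p-1}>0$ almost surely. Hence $M$ is nonzero on an open cone.

Now let $p=3$ and $u_1u_2u_3>0$. The quadratic form $Q(u,\cdot)$ has trace zero and determinant $u_1u_2u_3/4$. Up to a positive factor, it is therefore distributed as $Z_1^2-rZ_2^2-(1-r)Z_3^2$ for some $r\in(0,1)$. The tail function $H(t)=\Pr(Z_1^2>t)$ is strictly convex on $(0,\infty)$, so
$$\Pr(Q>0)=\mathbb EH\big(rZ_2^2+(1-r)Z_3^2\big)<\mathbb EH(Z_2^2)=\tfrac12.$$
Thus $M(u)$ and the median are negative. Replacing $u$ by $-u$ gives the other case. ∎

*Proof of Proposition 4.2.*

**Random subspaces.** The empirical law of the $u_i$ tends in probability to $\mathcal N(0,I_p)$. This gives (a), and Lemma 3.1 gives (c). For a uniformly random subspace of dimension $o(d)$, the ratio $\|v\|_1/(\sqrt d\|v\|)$ tends to $\sqrt{2/\pi}$ in probability, uniformly over nonzero $v\in V$ (Figiel et al., 1977). Orthogonal projection does not increase the Euclidean norm, so (b) follows.

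For the two DCT cases, let $v\in V$ and $v'=\sum_{l\le p}\tilde v_lc_l$. If $\operatorname{sign}v'$ is orthogonal to every other relevant frequency, then
$$\|v\|_1\ge\langle v,\operatorname{sign}v'\rangle=\|v'\|_1,$$
which is (b).

**Images.** The $u_i$ are uniform on the four points $(1,\pm1,\pm1)$, so $\mu$ is uniform on $\{\pm1\}^3$. This gives (a), and Lemma 3.1 gives (c). Every function of $u_i$ lies in the span of the three label frequencies and the frequency $(N/2,N/2)$. This gives (b).

In this case $|Q|$ is distributed as $\|Z\|^2|3U^2-1|/2$, with $Z\sim\mathcal N(0,I_3)$ and an independent $U$ uniform on $[-1,1]$. Hence $\bar Q=2/\sqrt3$, as used in Sec. 5.

**One-dimensional DCT.** With $z=2i+1$, coordinate $l$ of $u_i$ is $\sqrt2\cos(\pi z/(2N_l))$. This vector is even and $4N$-periodic in $z$. Its law is therefore the one obtained from a uniform odd residue $z$ modulo $4N$, and does not depend on $d$. Its covariance is the identity by orthonormality. Its first coordinate never vanishes, because $N_1$ is even.

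The shift $z\mapsto z+2N$ changes the sign of the first coordinate only. For $l>1$, use the Chinese remainder theorem to negate $z$ modulo $N_l$ while fixing it modulo $4N/N_l$. This acts as $z\mapsto2N_l-z$ modulo $4N_l$, so it changes the sign of coordinate $l$ only. This proves (a).

Given $z\equiv1\pmod4$, the $p$ angles are independent and uniform on grids of spacing $2\pi/N_l$. For sufficiently large $N_l$, the support therefore meets the cone of Lemma 3.1. This proves (c).

Finally, $\operatorname{sign}v'$ is an even $4N$-periodic function of odd $z$. Such functions are spanned by the $N$ frequencies whose indices are multiples of $d/N$. By the sign symmetry, $\operatorname{sign}v'$ is also orthogonal to the constant frequency. This proves (b). ∎
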